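# Optimality of bounded degree SOS hierarchies for SPLD polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a separable plus lower degree (SPLD) polynomial can be minimized over a box in polynomial time, when neither the number of variables nor the degree of the separable part is bounded. For a separable plus quadratic polynomial with cross terms $w_{ij}x_ix_j$, a box version of the BSOS-SPLD hierarchy of Jiao, Lee and Thao has error at most $(\kappa+N^{-1/2})\sum|w_{ij}|$ at order $2N$. It uses a single multivariate block of size $n+1$, and $\kappa\approx0.0569$ is an explicit Gaussian constant. Under the Unique Games Conjecture, achieving any constant below $\kappa$ is NP-hard, and the hierarchy is also optimal for every finite family of lower degree terms. Finally, we characterize the families for which the worst-case error tends to zero, and we find the exact rate.

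## 1. Introduction

At the end of their paper [11], Jiao, Lee and Thao single out one task for future work: SPLD optimization with both a high degree and many variables. Recall that $f=s+l$ is *separable plus lower degree* (SPLD) if $s$ is a sum of univariate polynomials and $\deg l<\deg s$. It is *separable plus quadratic* (SPQ) if $l$ is quadratic [1]. We consider the problem

$$f^*:=\min\Big\{f(\mathbf x)=\sum_{j=1}^n s_j(x_j)+l(\mathbf x)\ :\ \mathbf x\in[0,1]^n\Big\}.\tag{P}$$

When $n$ is large, only a fixed order of a sum-of-squares (SOS) hierarchy [14] can be solved. One therefore wants to know what a fixed order guarantees for all $n$ and all $s$, and whether any efficient method can guarantee more. Four lines of work bear on this question.

(i) The bounded degree hierarchy BSOS [15], its sparse version [24], its SPLD version BSOS-SPLD [11] and a recent variant [25] converge on each fixed problem. These theorems give no bound at a fixed order for general nonconvex problems.

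(ii) Explicit convergence rates are known on the box; see [6, 7] and the survey [16]. The required order or the constants grow with $n$ and $\deg f$, and the bounds scale with the size of all of $f$.

(iii) Over a fixed finite domain, Raghavendra [18] proved that one semidefinite program (SDP) is optimal under the Unique Games Conjecture. Kolmogorov and Živný [13] classified the tractable problems when all unary costs are allowed.

(iv) Continuous submodular functions can be minimized approximately by discretization [4]. The natural first SDP relaxation is not exact for them, even in the quadratic case [5].

### Contributions

We use BSOS-SPLD with univariate terms that are nonnegative on $[0,1]$ (see Section 3.1). Let $f_{k,r}$ be its bound at order $k$ when the multivariate SOS term has degree at most $2r$. An algorithm has *error* $\varepsilon$ if it returns a number in $[f^*-\varepsilon,f^*]$. Statements that use Khot's Unique Games Conjecture [12] are marked (UGC). A proof of that conjecture has appeared in the preprint [17].

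**(C1) The optimal constant for SPQ polynomials.** Let $\Phi$ be the standard normal distribution function. Let $J_\rho(q)$ be the probability that two standard Gaussians with correlation $-\rho$ are both at most $\Phi^{-1}(q)$, and put

$$\kappa:=\max_{0\le\rho\le1}J_\rho\Big(\frac{\rho}{1+\rho}\Big)\approx0.0569.\tag{1}$$

For $l=\sum_{i<j}w_{ij}x_ix_j$ and arbitrary $n$ and $s$, we prove that

$$0\le f^*-f_{2N,1}\le\big(\kappa+N^{-1/2}\big)\sum_{i<j}|w_{ij}|,$$

and that every constant below $\kappa$ is NP-hard to achieve (UGC); see Theorem 4.2. The main ingredient is a sharp covariance inequality for the Gaussian copula (Theorem 4.1), which appears to be new.

**(C2) Optimality for all lower degree terms.** We describe the lower degree part by the terms from which it is built.

**Definition 1.1.** Let $\Gamma$ be a finite set of rational polynomials of degree at most $D$ in $a\ge2$ variables. A *$\Gamma$-instance* is a polynomial $f=s+l$ in any number of variables, where $s$ is any separable polynomial and

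$$l(\mathbf x)=\sum_e w_e\,l_e(x_{e(1)},\dots,x_{e(a)}),\qquad l_e\in\Gamma,\quad w_e>0,\quad\sum_e w_e\le1.$$

Indices may repeat within a term. We write $\operatorname{err}_{k,r}(\Gamma)$ for the supremum of $f^*-f_{k,r}$ over all $\Gamma$-instances.

For every $\Gamma$, we show that improving on $\operatorname{err}_{aN,N}(\Gamma)$ by more than $O(N^{-1/2})$ is NP-hard (UGC); see Theorem 3.1.

**(C3) A classification.** For fixed $r$, the error $\operatorname{err}_{k,r}(\Gamma)$ is zero, of exact order $k^{-1/2}$, or bounded away from zero. The last case is avoided exactly when one polynomial substitution, common to all variables, exhibits $\Gamma$ as a submodular family modulo separable terms; see Theorem 5.1. This result is unconditional.

### Outline

Section 2 collects notation and quoted results. Section 3 introduces the hierarchy and proves (C2). Sections 4 and 5 prove (C1) and (C3), and Section 6 concludes. An inequality for Gaussian integrals is proved in the Appendix.

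## 2. Preliminaries

We write $\Sigma[\mathbf x]_r$ for the SOS polynomials of degree at most $2r$, and $\mathcal P[x_j]$ for the polynomials in $x_j$ that are nonnegative on $[0,1]$. Let $\mathcal H_k$ be the convex cone generated by the products

$$h_{\mathbf p,\mathbf q}=\prod_j x_j^{p_j}(1-x_j)^{q_j},\qquad|\mathbf p|+|\mathbf q|\le k.$$

In complexity statements, all data are rational and each $s_j$ is given by its full list of coefficients. We use the following standard form of the separation theorem.

**Lemma 2.1.** *Let $\mathcal C$ be a convex cone in a finite-dimensional space of functions, with $1$ in its interior. Then $\sup\{\mu:F-\mu\in\mathcal C\}$ equals the minimum of $L(F)$ over the linear functionals $L$ with $L(1)=1$ and $L\ge0$ on $\mathcal C$.*

Let $G,G'$ be standard Gaussians with correlation $\rho\ge0$. The Hermite expansion shows that all bounded measurable $A,B$ satisfy

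$$\operatorname{Cov}(A(G),B(G'))\le\rho\sqrt{\operatorname{Var}A(G)\operatorname{Var}B(G')}.\tag{2}$$

For $0<\rho<1$, put $b=\sqrt{(1+\rho)/(1-\rho)}$ and $q=\Phi(-u)$. Conditioning on one Gaussian gives

$$J_\rho'(q)=2\Phi(-bu),\qquad J_\rho''(q)=2b\,e^{-(b^2-1)u^2/2}.\tag{3}$$

In particular, $J_\rho$ is convex.

We close this section with three results on discrete problems. Let $\mathcal F$ be a finite set of rational-valued functions of $a$ variables on a finite set. An *$\mathcal F$-instance* is a convex combination $F=\sum_e w_eP_e(y_{e(1)},\dots,y_{e(a)})$ with $P_e\in\mathcal F$. A solution of its *basic SDP* consists of distributions $\pi_e$ on the assignments to the variables of $e$, a unit vector $\mathbf v_0$, and vectors $\mathbf v_{j,t}$. For all $i,j$ occurring in $e$, they must satisfy

$$\langle\mathbf v_{i,t},\mathbf v_{j,t'}\rangle=\pi_e(y_i=t,\ y_j=t'),\qquad\langle\mathbf v_{i,t},\mathbf v_0\rangle=\pi_e(y_i=t).$$

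The value of the solution is $\sum_e w_e\mathbb E_{\pi_e}P_e$.

**Proposition 2.1** (Raghavendra [18]; UGC). *Suppose that some $\mathcal F$-instance has minimum $m_1$ and a basic SDP solution of value $m_0<m_1$. For every small $\eta>0$, it is NP-hard to distinguish $\mathcal F$-instances with minimum at most $m_0+\eta$ from those with minimum at least $m_1-\eta$.*

**Proposition 2.2** (Austrin, Khot and Safra [2]; UGC). *Let $0<q<1/2$, $\rho=q/(1-q)$ and $\eta>0$. For graphs whose vertex weights and edge weights each sum to $1$, it is NP-hard to distinguish the following cases:*

(a) *some independent set has weight at least $q-\eta$;*

(b) *for every $p$, each vertex set of weight $p$ spans edges of weight at least $J_\rho(p)-\eta$.*

**Proposition 2.3.** *Consider systems of linear equations modulo $2$ with three variables per equation.*

(a) (Håstad [10]) *It is NP-hard to distinguish systems in which some assignment violates at most $5\%$ of the equations from those in which every assignment violates at least $40\%$.*

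(b) (Grigoriev [8], Schoenebeck [22]) *For every $K$ there are a system of the second kind and a linear functional $L$ on the functions on $\{0,1\}^n$ with the following properties: $L(1)=1$; $L(p^2)\ge0$ whenever $\deg p\le K$; and, for each equation, $L$ vanishes on the indicator of its violation.*

## 3. SPLD polynomial optimization over a box

### 3.1. The BSOS-SPLD hierarchy

For $k\ge1$ and $r\ge0$, we consider the relaxation

$$f_{k,r}:=\sup\{\mu:f-\mu\in\mathcal Q_{k,r}\},\qquad\mathcal Q_{k,r}:=\mathcal H_k+\Sigma[\mathbf x]_r+\sum_{j=1}^n\mathcal P[x_j].$$

Clearly $f_{k,r}\le f^*$. If $2d\ge\max\{\deg f,k,2r\}$, the univariate terms of any certificate have degree at most $2d$. By the Markov–Lukács theorem, they lie in $\Sigma[x_j]_d+x_j(1-x_j)\Sigma[x_j]_{d-1}$. Hence the relaxation is an SDP.

**Remark 3.1** (Comparison with [11]). In [11] the univariate terms are SOS. The second univariate block is our only change. Some change is needed for bounds that are uniform in $s$, since otherwise $-x_1^m$ has no certificate once $m>\max\{k,2r\}$. Our lower bounds on the error apply to the original hierarchy as well. The requirement $\deg s>\deg l$ plays no role here, because adding $\eta x_1^m$ changes $f^*$ and $f_{k,r}$ by at most $\eta$.

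**Lemma 3.1.** *Fix $r$ and $k\ge\max\{2r,D\}$. For $\Gamma$-instances, $f_{k,r}$ can be computed to any prescribed accuracy in polynomial time.*

*Proof.* Work in the space $\mathbb R[\mathbf x]_k+\sum_j\mathbb R[x_j]_{2d}$. For each monomial $m$ of this space, both $m$ and $1-m$ lie in $\mathcal Q_{k,r}$. So Lemma 2.1 applies, and all moments of a feasible $L$ lie in $[0,1]$.

The moments of Lebesgue measure have polynomial bit size and satisfy all linear and semidefinite inequalities strictly. The feasible set therefore contains a ball of radius $2^{-\mathrm{poly}}$ around them, and the ellipsoid method [9] applies. ∎

### 3.2. Passing between the box and finite sets

High degree separable terms can confine the variables to finite sets.

**Lemma 3.2.** *Let $T=\prod_jT_j$ with each $T_j\subset[0,1]$ finite and nonempty. Let $F:T\to\mathbb R$ be the sum of a separable function and a polynomial $l$ as in Definition 1.1.*

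(a) *For each $\eta>0$, some $\Gamma$-instance $f$ with $\deg s_j=2|T_j|$ agrees with $F$ on $T$ and satisfies $f^*\ge\min F-\eta$. For rational data it can be constructed in polynomial time.*

(b) *Let $L$ be a linear functional on the functions on $T$, with $L(1)=1$, that is nonnegative on the restriction of $\mathcal Q_{k,r}$. Then $\operatorname{err}_{k,r}(\Gamma)\ge\min F-L(F)$.*

*Proof.* Interpolate the univariate functions to obtain a polynomial $f_0$ that agrees with $F$ on $T$. Let $K$ bound its partial derivatives on the box. The polynomials $\omega_j(t)=\prod_{\tau\in T_j}(t-\tau)^2$ satisfy $\omega_j(t)\ge\gamma\operatorname{dist}(t,T_j)^2$ for some $\gamma>0$. For $f=f_0+M\sum_j\omega_j(x_j)$, rounding to the nearest point of $T$ gives

$$f^*\ge\min F-\frac{nK^2}{4M\gamma}.$$

For rational data, $K$ and $\gamma$ can be taken of polynomial bit size. This proves (a). Since $f_{k,r}\le L(F)$, (b) follows. ∎

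The converse passage needs more care, since $s_j$ may vary arbitrarily between the points of any fixed grid. Let $f$ be a $\Gamma$-instance and put $\lambda_j=\max_{[0,1]^n}|\partial_jl|$. Replace $s_j$ by its $\lambda_j$-Lipschitz minorant

$$\widehat s_j(t)=\min_{0\le u\le1}\{s_j(u)+\lambda_j|t-u|\}.$$

Let $T_N=\{0,1/N,\dots,1\}$, and let $F$ be the restriction of $\sum_j\widehat s_j+l$ to $T_N^n$.

Let $U$ be one of three spaces of functions on $T_N^n$: the constants, the affine functions, or all separable functions. Put $r(U)=0$, $1$ or $N$, respectively. Let $\mathcal C_U$ be the cone generated by

- the nonnegative functions of one variable,
- the nonnegative functions of the variables of one term $e$, and
- the squares $p^2$ with $p\in U$.

The constant $1$ is interior to $\mathcal C_U$ in its span, because each generator is dominated by a constant in the order of the cone. For $p=\sum_jp_j(y_j)$, this follows from $n\sum_jp_j^2-p^2=\sum_{i<j}(p_i-p_j)^2$.

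Call $L$ *$U$-feasible* if $L(1)=1$ and $L\ge0$ on $\mathcal C_U$. Such an $L$ defines distributions $\pi_j$ of the variables, distributions $\pi_e$ with these marginals, and a positive semidefinite form $L(pp')$ on $U$.

**Proposition 3.1.** *Let $N\ge D$. Then $\min F\ge f^*$, and there is a $U$-feasible $L$ with*

$$L(F)\le f_{aN,\,r(U)}+C_\Gamma N^{-1/2},\qquad C_\Gamma:=\frac12\max_{g\in\Gamma}\sum_{i=1}^a\|\partial_ig\|_\infty+D^2\max_{g\in\Gamma}\|g\|_1.$$

*Here $\|\cdot\|_\infty$ is the maximum norm on the box, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. The second summand of $C_\Gamma$ may be omitted if all terms of $l$ are multilinear.*

*Proof.* Given $\mathbf y$, choose $u_j$ attaining $\widehat s_j(y_j)$. Then

$$F(\mathbf y)=s(\mathbf u)+\sum_j\lambda_j|y_j-u_j|+l(\mathbf y)\ge f(\mathbf u)\ge f^*.$$

As in [6], we use the Bernstein operator $\mathcal Bg(\mathbf x)=\mathbb E\,g(\mathbf Y)$, where the $NY_j$ are independent binomial variables with parameters $(N,x_j)$. It maps nonnegative functions of at most $a$ variables into $\mathcal H_{aN}$. For $p=\sum_jp_j\in U$, independence gives

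$$\mathcal B(p^2)=(\mathcal Bp)^2+\sum_j\operatorname{Var}p_j(Y_j)\ \in\ \Sigma[\mathbf x]_{r(U)}+\sum_j\mathcal P[x_j].\tag{4}$$

Thus $\mathcal B(\mathcal C_U)\subset\mathcal Q_{aN,r(U)}$.

It remains to compare $\mathcal BF$ with $f$. Since $\mathbb E|Y_j-x_j|\le1/(2\sqrt N)$ and $\widehat s_j\le s_j$, we have

$$s_j-\mathcal B\widehat s_j+\frac{\lambda_j}{2\sqrt N}\in\mathcal P[x_j].$$

For $|\boldsymbol\alpha|\le D$ we have $\mathbf x^{\boldsymbol\alpha}=\mathcal Bm_{\boldsymbol\alpha}$, where $m_{\boldsymbol\alpha}(\mathbf y)=\prod_j\binom{Ny_j}{\alpha_j}/\binom N{\alpha_j}$. Comparing sampling with and without replacement gives $|m_{\boldsymbol\alpha}-\mathbf y^{\boldsymbol\alpha}|\le D^2/N$ on the grid. The difference is zero for multilinear monomials. Hence

$$l_e-\mathcal Bl_e+D^2\|l_e\|_1/N\in\mathcal H_{aN}.$$

Summing, we obtain $f-\mathcal BF+C_\Gamma N^{-1/2}\in\mathcal Q_{aN,0}$. Therefore $F-\mu\in\mathcal C_U$ implies $f_{aN,r(U)}\ge\mu-C_\Gamma N^{-1/2}$, and Lemma 2.1 completes the proof. ∎

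### 3.3. Optimality of the hierarchy

Identity (4) turns a dual solution of the basic SDP into a certificate of exactly the form $\sigma+\sum_j\sigma_j$ proposed in [11]. This leads to the following result.

**Theorem 3.1** (UGC). *Let $N\ge D$ and $0\le\varepsilon<\operatorname{err}_{aN,N}(\Gamma)-C_\Gamma N^{-1/2}$. Then achieving error $\varepsilon$ on $\Gamma$-instances is NP-hard, even when $\deg s=2N+2$.*

*Consequently, if $\mathrm P\ne\mathrm{NP}$, the infimum $\tau(\Gamma)$ of the errors achievable in polynomial time satisfies*

$$\tau(\Gamma)\le\operatorname{err}_{aN,N}(\Gamma)\le\tau(\Gamma)+C_\Gamma N^{-1/2}.$$

*Proof.* Choose $f$ with $f^*-f_{aN,N}>\varepsilon+C_\Gamma N^{-1/2}$. Apply Proposition 3.1 with $U$ the space of all separable functions. This gives $F=\sum_jF_j(y_j)+l$ and $L$ with $\min F-L(F)>\varepsilon$.

This inequality survives if we delete the variables that occur in no term, divide $F$ by $\sum_ew_e$, and perturb the data slightly to make them rational. So we may assume that $\sum_ew_e=1$ and that

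$$\delta_j:=\sum_e w_e\,|\{i:e(i)=j\}|>0\quad\text{for all }j.$$

Let $\mathcal F$ consist of the functions

$$P_e(t_1,\dots,t_a)=l_e(t_1,\dots,t_a)+\sum_{i=1}^a\frac{F_{e(i)}(t_i)}{\delta_{e(i)}}$$

on $T_N^a$. Then $F=\sum_ew_eP_e$ is an $\mathcal F$-instance. Take Gram vectors, for the form $L(pp')$, of the constant $1$ and the indicators of $\{y_j=t\}$. Together with the $\pi_e$, they form a basic SDP solution of value $L(F)$.

By Proposition 2.1, a gap larger than $\varepsilon$ is NP-hard to decide on $\mathcal F$-instances. Every $\mathcal F$-instance has the form required in Lemma 3.2. Part (a) of that lemma transfers the gap to $\Gamma$-instances with arbitrarily small loss. This proves the first assertion, and the second follows from it and Lemma 3.1. ∎

**Remark 3.2.** The certificates in Proposition 3.1 are small. Each $h_{\mathbf p,\mathbf q}$ involves one variable or the variables of one term. The multivariate SOS term is a sum of squares of separable polynomials, so its Gram matrix has size at most $nN+1$.

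## 4. The optimal constant for SPQ polynomials

In this section, we compute the optimal error for SPQ polynomials and show that $r=1$ attains it. This does not follow from Proposition 2.1, since the basic SDP has one vector for each *value* of each variable, whereas $r=1$ supplies one vector per variable.

We round with the Gaussian copula. For two-valued variables, this is the rounding of Raghavendra and Tan [19]; see also [3]. Our task is to bound its loss for arbitrary marginals.

For standard Gaussians $G,G'$ with correlation $\rho\in[0,1]$, define

$$C_\rho(\alpha,\beta)=\operatorname{Cov}(\mathbf 1_{G>\alpha},\mathbf 1_{G'>\beta}),\qquad V(\alpha)=\Phi(\alpha)\Phi(-\alpha),\qquad P(\alpha,\beta)=\sqrt{V(\alpha)V(\beta)},$$

and put

$$M_\theta=C_1-C_\rho+\theta\,(\rho P-C_1).$$

**Lemma 4.1.** *For every $\rho\in[0,1]$ there is $\theta\in[0,1]$ such that $\min\{M_\theta,M_{\theta/(1+\rho)}\}\le\kappa$ on $\mathbb R^2$.*

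*Proof.* See the Appendix. ∎

**Theorem 4.1.** *Let $X,Y$ be nonconstant random variables with values in $[0,1]$, correlation $\rho$, and quantile functions $Q_X,Q_Y$. Let $G,G'$ be standard Gaussians with the same correlation $\rho$. Put $X'=Q_X(\Phi(G))$ and $Y'=Q_Y(\Phi(G'))$. Then*

$$|\mathbb E\,XY-\mathbb E\,X'Y'|\le\kappa,$$

*and $\kappa$ is the best possible constant.*

*Proof.* The marginals agree, so we may compare covariances. Replacing $Y$ by $1-Y$ if necessary, assume $\rho\ge0$. By (2), $\operatorname{Cov}(X',Y')\le\operatorname{Cov}(X,Y)$, so only an upper bound on the difference is needed.

*Step 1: decomposition into thresholds.* There are measures $\nu_1,\nu_2$ on $\mathbb R$, of mass at most $1$, such that almost surely and up to additive constants

$$X'=\int\mathbf 1_{G>\alpha}\,d\nu_1(\alpha),\qquad Y'=\int\mathbf 1_{G'>\beta}\,d\nu_2(\beta).$$

Thus $\operatorname{Cov}(X',Y')=\iint C_\rho\,d\nu_1d\nu_2$. Put $R=C_1/P$. With $z(\alpha)=\log(\Phi(\alpha)/\Phi(-\alpha))$, direct calculation gives

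$$R(\alpha,\beta)=e^{-|z(\alpha)-z(\beta)|/2}.$$

In particular, $1-R$ is a metric on $\mathbb R$.

Let $m_i=\int\sqrt V\,d\nu_i$. Take independent random variables $\alpha,\alpha'$ with law $\sqrt V\,d\nu_1/m_1$ and $\beta,\beta'$ with law $\sqrt V\,d\nu_2/m_2$. Then $\operatorname{Var}X=m_1^2\,\mathbb ER(\alpha,\alpha')$, and similarly for $Y$. Hence

$$\operatorname{Cov}(X,Y)=m_1m_2\,\rho\gamma,\qquad\gamma:=\sqrt{\mathbb ER(\alpha,\alpha')\,\mathbb ER(\beta,\beta')}\le1.$$

*Step 2: two constraints.* Put $S=\rho-R(\alpha,\beta)$ and $S'=\rho-R(\alpha',\beta')$. Among couplings with given marginals, the comonotone one has the largest covariance. Therefore

$$Z:=\operatorname{Cov}(X,Y)-\iint C_1\,d\nu_1d\nu_2=m_1m_2\big(\mathbb ES-\rho(1-\gamma)\big)\le0.\tag{5}$$

The triangle inequality for $1-R$ and the arithmetic–geometric mean inequality give

$$\mathbb E|S-S'|\le2-\mathbb ER(\alpha,\alpha')-\mathbb ER(\beta,\beta')\le2(1-\gamma).$$

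Write $S_+=\max\{S,0\}$. Using (5) and Jensen's inequality, we obtain

$$\mathbb ES_+\le(\mathbb ES)_++\tfrac12\mathbb E|S-\mathbb ES|\le\rho(1-\gamma)+\tfrac12\mathbb E|S-S'|\le(1+\rho)(1-\gamma).\tag{6}$$

*Step 3: conclusion.* Take $\theta$ from Lemma 4.1. By (5) and (6),

$$Z\le\theta Z\le\theta\,m_1m_2\,\mathbb E\Big[S-\frac{\rho}{1+\rho}S_+\Big]=\theta\,m_1m_2\,\mathbb E\min\Big\{S,\frac S{1+\rho}\Big\}.$$

Since $PS=\rho P-C_1$, it follows that

$$\operatorname{Cov}(X,Y)-\operatorname{Cov}(X',Y')=Z+\iint(C_1-C_\rho)\,d\nu_1d\nu_2\le\iint\min\{M_\theta,M_{\theta/(1+\rho)}\}\,d\nu_1d\nu_2\le\kappa.$$

For sharpness, let $X,Y$ be the indicators of two disjoint events of probability $q=\rho/(1+\rho)$. Their correlation is $-\rho$, and $\mathbb EXY=0$, while $\mathbb EX'Y'=J_\rho(q)$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $f=\sum_js_j(x_j)+\sum_{i<j}w_{ij}x_ix_j$, where the $s_j$ are arbitrary polynomials and the $w_{ij}$ are real.*

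(a) *For every $N\ge2$,*

$$0\le f^*-f_{2N,1}\le\big(\kappa+N^{-1/2}\big)\sum_{i<j}|w_{ij}|.$$

(b) (UGC) *For every $\varepsilon<\kappa$, achieving error $\varepsilon$ is NP-hard, even when all $s_j$ are quartic, $w_{ij}\ge0$ and $\sum w_{ij}\le1$.*

*Proof.* (a) The separable case is immediate. By scaling, we may assume $\sum|w_{ij}|=1$. Apply Proposition 3.1 with $\Gamma=\{\pm x_1x_2\}$ and $U$ the affine functions. We obtain a $U$-feasible $L$ with $L(F)\le f_{2N,1}+N^{-1/2}$.

The matrix with entries $L(y_iy_j)-L(y_i)L(y_j)$ is positive semidefinite. Let $(G_j)$ be a Gaussian vector with standard marginals and the corresponding correlations, taking $G_j$ independent of the others if $\pi_j$ is a point mass. Put $Y_j'=Q_j(\Phi(G_j))$, where $Q_j$ is the quantile function of $\pi_j$.

Each $Y_j'$ has law $\pi_j$, so the separable part of $F$ has the same value under $L$ as in expectation. For each term, Theorem 4.1 applied to $\pi_e$ gives $|L(y_iy_j)-\mathbb EY_i'Y_j'|\le\kappa$. The difference is zero if one marginal is a point mass. Hence

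$$f^*\le\min F\le\mathbb EF(\mathbf Y')\le L(F)+\kappa\le f_{2N,1}+\kappa+N^{-1/2}.$$

(b) Choose a rational $q<1/2$ with $J_\rho(q)>\varepsilon$, where $\rho=q/(1-q)$, and put $\lambda=J'_\rho(q)\in(0,1)$. Given a graph as in Proposition 2.2, with vertex weights $w_i$ and edge weights $w_{ij}$, let

$$f=\sum_{ij}w_{ij}x_ix_j-\lambda\sum_iw_ix_i+\sum_ix_i^2(1-x_i)^2.$$

A loop contributes $w_{ii}x_i$ in place of $w_{ii}x_i^2$. The first two sums are then multilinear, and the third is nonnegative and vanishes on $\{0,1\}^n$. So $f^*$ is attained on $\{0,1\}^n$.

In case (a) of Proposition 2.2, $f^*\le-\lambda q+\eta$. In case (b), convexity of $J_\rho$ gives

$$f^*\ge\min_p\{J_\rho(p)-\lambda p\}-\eta=J_\rho(q)-\lambda q-\eta.$$

For small $\eta$ the gap exceeds $\varepsilon$, also after $\lambda$ is replaced by a nearby rational number. ∎

**Remark 4.1.** By Lemma 3.1 and Theorem 4.2(b), no fixed $(k,r)$ has worst-case error below $\kappa$ unless $\mathrm P=\mathrm{NP}$ (UGC). Thus, for SPQ polynomials, enlarging the multivariate block beyond size $n+1$ does not improve the limiting worst-case error.

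## 5. A class of SPLD problems with uniform convergence

In this section, we determine when the worst-case error tends to zero.

### 5.1. Ordered families

**Definition 5.1.** The family $\Gamma$ is *ordered* if there is a nonconstant $\chi\in\mathbb R[t]$ such that every member of $\Gamma$ has the form

$$(\text{separable polynomial})+\widetilde l(\chi(x_1),\dots,\chi(x_a)),$$

where $\widetilde l$ is a polynomial with $\partial_i\partial_j\widetilde l\le0$ on $\chi([0,1])^a$ for all $i\ne j$.

A *slice* of $\Gamma$ is a bivariate polynomial $b(u,v)$ obtained from a member of $\Gamma$ by fixing all but two variables at values in $[0,1]$. The two free variables may be taken in either order. For pairs $A=(u,u')$ and $B=(v,v')$ of points of $[0,1]$, put

$$\Delta b(A,B)=b(u,v)+b(u',v')-b(u,v')-b(u',v).$$

We call $\Gamma$ *frustrated* if some slices and pairs satisfy

$$\Delta b_1(A,B)\,\Delta b_2(B,C)\,\Delta b_3(C,A)>0.\tag{7}$$

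The use of signs on pairs of values goes back to the finite-domain classification [13]. For polynomials, it yields an algebraic normal form.

**Lemma 5.1.** *If $\Gamma$ is not frustrated, then it is ordered.*

*Proof.* This is clear if all members are separable. Otherwise, choose a slice $b_0$ and a pair $C=(c,c')$ such that $g(u)=b_0(u,c')-b_0(u,c)$ is nonconstant. Since (7) fails, every slice $b$ and all $A=(u,u')$, $B=(v,v')$ satisfy

$$\Delta b(A,B)\,\big(g(u')-g(u)\big)\big(g(v')-g(v)\big)\le0.\tag{8}$$

Let $\mathcal G$ consist of $g$ and all polynomials

$$p(u)=-\big(g(v')-g(v)\big)\big(b(u,v')-b(u,v)\big).$$

By (8), each $p\in\mathcal G$ satisfies

$$\big(p(u')-p(u)\big)\big(g(u')-g(u)\big)\ge0\qquad(u,u'\in[0,1]).\tag{9}$$

By the polynomial form of Lüroth's theorem [21, Chapter 1], a field between $\mathbb R$ and $\mathbb R(u)$ that contains a nonconstant polynomial is generated by a polynomial. So $\mathbb R(\mathcal G)=\mathbb R(\chi)$ with $\chi\in\mathbb R[u]$. Write each $p\in\mathcal G$ as $\widetilde p\circ\chi$ with $\widetilde p\in\mathbb R[t]$. The $\widetilde p$ generate $\mathbb R(t)$, so $t\,H_2(t)=H_1(t)$ for some $H_1$ and $H_2\ne0$ in the algebra that they generate.

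We claim that $\widetilde g$ is strictly monotone on $I=\chi([0,1])$. Otherwise it has an interior local extremum. Near it we can find interior points $t\ne t'$ with

$$\widetilde g(t)=\widetilde g(t'),\qquad\widetilde g\,'(t)\ne0,\qquad H_2(t)\ne0.$$

The function $\widetilde g-\widetilde g(t')$ changes sign at $t$, so (9) forces $\widetilde p(t)=\widetilde p(t')$ for all $p\in\mathcal G$. Then $H_i(t)=H_i(t')$ for $i=1,2$, and hence $t=t'$. This contradiction proves the claim.

Choose a linear projection of $\mathbb R[u]$ with kernel $\mathbb R[\chi]$, and let $\Pi_i$ be its action on the variable $x_i$. Let $l\in\Gamma$ and $j\ne i$. Whenever $g(v)\ne g(v')$, the difference $b(u,v')-b(u,v)$ lies in $\mathbb R[\chi]$. Such pairs are dense, so $\Pi_il$ does not depend on $x_j$. Thus $\Pi_il$ is univariate.

It follows that every $\Pi_j$ annihilates $l-\sum_i\Pi_il$. This polynomial therefore equals $\widetilde l(\chi(x_1),\dots,\chi(x_a))$ for some polynomial $\widetilde l$. By (8) and the claim, the mixed second differences of $\widetilde l$ are nonpositive on $I^a$. ∎

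### 5.2. The three rates

**Theorem 5.1.** *Exactly one of the following cases occurs.*

(i) *All members of $\Gamma$ are separable. Then $\operatorname{err}_{k,r}(\Gamma)=0$.*

(ii) *$\Gamma$ is ordered and has a nonseparable member. Then, for each $r$, there are $c,C>0$ such that for all large $k$*

$$c\,k^{-1/2}\le\operatorname{err}_{k,r}(\Gamma)\le C\,k^{-1/2}.$$

(iii) *$\Gamma$ is not ordered. Then there is $c>0$ such that $\operatorname{err}_{k,r}(\Gamma)\ge c$ for all $k$ and $r$, and achieving error $c$ is NP-hard.*

*Proof.* Case (i) is immediate.

*The upper bound in (ii).* Apply Proposition 3.1 with $N=\lfloor k/a\rfloor$ and $U$ the constants. We then follow the known argument for exactness of linear programming on submodular sums [4, 23]. Order $T_N$ by the values of $\chi$, breaking ties arbitrarily. Every member of $\Gamma$ is submodular for this order.

Among couplings with given marginals, the comonotone coupling minimizes the expectation of a submodular function [4]. Coupling all the $\pi_j$ comonotonically therefore gives $\min F\le L(F)$. Hence $f^*-f_{k,r}\le C_\Gamma N^{-1/2}$.

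*The lower bound in (ii).* Choose a slice $b$, values $v_0,v_1$ and a point $t_0\in(0,1)$ such that $g(t)=b(t,v_1)-b(t,v_0)$ has $g'(t_0)>0$. For $-r\le i\le2$, define $t_i$ by

$$\log\frac{t_i}{1-t_i}=\log\frac{t_0}{1-t_0}+\frac i{\sqrt k}.$$

Use a single term of weight $1$. Confine its two free variables to $\{t_i\}$ and $\{v_0,v_1\}$, and its other variables to the values that define $b$. After adding a separable function, we obtain

$$F(t,v_1)=\big(g(t)-g(t_0)\big)_+,\qquad F(t,v_0)=\big(g(t_0)-g(t)\big)_+.$$

Define

$$L_0(p)=p(t_1,v_0)+2p(t_0,v_1)-p(t_1,v_1)+\tfrac14p(t_2,v_1)+M\sum_{i=0}^rp(t_{-i},v_1).$$

We check that $L_0\ge0$ on the three parts of $\mathcal Q_{k,r}$.

- Every univariate marginal of $L_0$ is a nonnegative measure.
- Let $h(t)=t^p(1-t)^q$ with $p+q\le k$. As a function of $\log(t/(1-t))$, $\log h$ has second derivative at least $-k/4$. Hence $h(t_1)\le e^{1/8}\sqrt{h(t_0)h(t_2)}\le2h(t_0)+\frac14h(t_2)$, and $L_0\ge0$ on $\mathcal H_k$.
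- The $t_i$ are asymptotically equally spaced. By Lagrange interpolation, $p(t_1)^2\le M\sum_{i=0}^rp(t_{-i})^2$ for all $p\in\mathbb R[t]_r$ and all large $k$, with $M$ depending only on $r$. Hence $L_0\ge0$ on $\Sigma[\mathbf x]_r$.

The number $L_0(1)>0$ does not depend on $k$, and

$$L_0(F)=-\big(g(t_1)-g(t_0)\big)+\tfrac14\big(g(t_2)-g(t_0)\big)=-\frac{g'(t_0)\,t_0(1-t_0)}{2\sqrt k}+O(1/k).$$

Since $F\ge0$, Lemma 3.2(b) applied to $L_0/L_0(1)$ gives the lower bound.

*Case (iii).* By Lemma 5.1, (7) holds. By continuity it holds with rational data. A variable confined to one of the pairs $A,B,C$ encodes a sign $\pm1$. After scaling and adding separable terms, $b_i$ becomes $\epsilon_i$ times the product of two signs, where $\epsilon_i=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=1$. For signs $\xi,\xi'$ of type $A$, $\zeta$ of type $B$ and $\omega$ of type $C$, we have

$$\min_{\zeta,\omega}\,(\epsilon_1\xi\zeta+\epsilon_2\zeta\omega+\epsilon_3\omega\xi')=\xi\xi'-2,\qquad\min_\zeta\,\epsilon_1(\xi+\xi')\zeta=-\xi\xi'-1.$$

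So every quadratic function of bits of type $A$ is obtained by minimizing over auxiliary variables. Moreover, the indicator that $y_1+y_2+y_3\equiv\delta\pmod2$ is violated equals

$$\min_{y\in\{0,1\}}(y_1+y_2+y_3-2y-\delta)^2.$$

Thus each equation is represented with its own auxiliary variables and total weight at most some constant $C_0$. For a system of $m$ equations, let $F$ be the sum of these representations divided by $C_0m$. Then $C_0\min F$ is the least fraction of violated equations. Proposition 2.3(a) and Lemma 3.2(a) show that error $0.3/C_0$ is NP-hard to achieve.

Finally, take the system and functional of Proposition 2.3(b) with $K=3\max\{k,r\}$. Replace each auxiliary variable by its optimal value, which is a function of three bits. Each element of $\mathcal Q_{k,r}$ then becomes a sum of squares of polynomials of degree at most $K$, since a nonnegative function of $3k$ bits is such a square. We obtain a functional as in Lemma 3.2(b) with $L(F)=0$. Hence $\operatorname{err}_{k,r}(\Gamma)\ge0.4/C_0$. ∎

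The proof also shows that an ordered family cannot be frustrated. So the three cases can be told apart by testing separability and the semialgebraic condition (7).

**Example 5.1.** The family $\{-x_1x_2\}$ is in case (ii). So is $\{-x_1(1-x_1)x_2(1-x_2)\}$, with $\chi(t)=t(1-t)$, although its mixed derivative changes sign. The Motzkin term $x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2$, used in the test problem SPM of [11], is in case (iii): take $A=B=C=(0.9,1)$ in (7).

## 6. Conclusions and further remarks

We have shown that the worst-case error of BSOS-SPLD on a box is governed by the lower degree terms alone, and that it converges to the best error attainable in polynomial time (UGC, $\mathrm P\ne\mathrm{NP}$). For SPQ polynomials the limit is $\kappa$, and it is reached with $r=1$. Our upper bounds also hold on any product of nonempty compact sets $K_j\subset[0,1]$, which covers mixed-integer variables. It suffices to define $\mathcal P[x_j]$ and the minimum in $\widehat s_j$ using $K_j$.

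Two questions remain open. We do not treat constraints that couple the variables, which the model of [11] allows. In addition, for general $\Gamma$ our degree $r$ grows with the accuracy, and we do not know whether a fixed $r=r(\Gamma)$ suffices.

## Appendix

*Proof of Lemma 4.1.* By continuity and compactness, we may assume $0<\rho<1$. Put $\kappa_0=0.056$, $q_0=\rho/(1+\rho)$ and $b=\sqrt{(1+\rho)/(1-\rho)}$. Choose $\theta$ as follows.

| $\rho$ | $(0,0.8]$ | $(0.8,0.84]$ | $(0.84,0.88]$ | $(0.88,1)$ |
|---|---|---|---|---|
| $\theta$ | $1$ | $0.95$ | $0.9$ | $0.8$ |

In each case $\theta q_0^2\le0.2$.

Write $u=(\alpha-\beta)/2$ and $v=(\alpha+\beta)/2$. By symmetry we may assume $u,v\ge0$. The derivative of $C_\rho$ in $\rho$ is the bivariate normal density, so

$$C_\rho=\frac1{2\pi}\int_0^{\arcsin\rho}e^{-u^2Y-v^2W}\,d\vartheta,\qquad Y=\frac1{1-\sin\vartheta},\quad W=\frac1{1+\sin\vartheta}.\tag{10}$$

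We use the elementary integrals

$$\int_0^{\arcsin\rho}Y\,d\vartheta=b-1,\qquad\int_0^{\arcsin\rho}Y^2\,d\vartheta=\frac{b-1}2+\frac{b^3-1}6,\qquad\int_0^{\pi/2}W\,d\vartheta=1.$$

Let $\Lambda=\rho P-C_\rho$. Then $\Lambda\ge0$ by (2), and $M_\lambda=\lambda\Lambda+(1-\lambda)(C_1-C_\rho)$. On the line $v=0$, with $q=\Phi(-u)\le1/2$, we have

$$C_1=q^2,\qquad P=q(1-q),\qquad M_\lambda=J_\rho(q)+\lambda(1+\rho)\,q(q_0-q).\tag{11}$$

**Step 1: $\kappa>\kappa_0$.** Take $\rho=3/4$, $q=3/7$ and $v=0$. Then $b=\sqrt7$. Also $u\ge\sqrt{2\pi}/14$, so $u^2>0.032$. Using $e^{-y}\le1-y+y^2/2$ in (10), we get

$$2\pi C_\rho\le0.8481-0.032\cdot1.6457+0.000512\cdot3.743<0.7974.$$

Hence $\kappa\ge q^2-C_\rho>0.0567$.

**Step 2: bounds for $\psi=-\log V$.** Apply (10) to $V(t)=C_1(t,t)$ and substitute $W=(1+x^2)/2$. This gives

$$V(t)=\frac1\pi\int_0^1\frac{e^{-t^2(1+x^2)/2}}{1+x^2}\,dx.$$

Write $\psi(t)=K(t^2)$, and let $x$ have density proportional to the integrand. Then $K'=\mathbb EW$, $K''=-\operatorname{Var}W$ and $K'(0)=2/\pi$.

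This density decreases on $[0,1]$, so it is a mixture of uniform densities on intervals $[0,z]$ with $z\le1$. Hence $\mathbb Ex^4\le\frac35\mathbb Ex^2$. It follows that $\operatorname{Var}(x^2)\le0.09$ and $\operatorname{Var}W\le0.0225$. Consequently,

$$\psi'(t)<2t\quad(t>0),\qquad\psi''(t)=2K'(t^2)+4t^2K''(t^2)\ge\frac4\pi-0.135\,t^2.\tag{12}$$

Also $\psi''(t)=H'(t)+H'(-t)$, where $H(t)=\Phi'(t)/\Phi(-t)$. The function $H$ is increasing and convex [20]. So for $|t|\ge1.4$,

$$\psi''(t)\ge H'(1.4)=H(1.4)\big(H(1.4)-1.4\big)>0.8,\tag{13}$$

since $H(1.4)>1.85$.

**Step 3: reduction to $v=0$.** Let $v>0$ and $T=\max\{|\alpha|,|\beta|\}$. Suppose that $\psi''\ge2c>0$ on $[-T,T]$. Then

$$\psi'(\alpha)+\psi'(\beta)=\int_{-\beta}^{\alpha}\psi''\ge4cv,$$

so $\partial_vP\le-2cvP$. The exponent in (10) satisfies $u^2Y+v^2W\ge(u+v)^2/2=T^2/2$, by the Cauchy–Schwarz inequality. Therefore

$$\frac{\partial_v\Lambda}{2v}\le\eta-c\Lambda,\qquad\eta:=\frac{e^{-T^2/2}}{2\pi}\int_0^{\pi/2}(W-c)_+\,d\vartheta.$$

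Since $W\ge1/2$, we also have $\partial_v(C_1-C_\rho)\le-v(C_1-C_\rho)$. For all $\lambda\in[0,1]$ it follows that

$$\frac{\partial_vM_\lambda}{2v}\le\eta-\min\{c,\tfrac12\}\,M_\lambda.$$

By (12) and (13), the values of $c$ below are admissible. In the first row we use $(W-0.6)_+\le0.8(W-0.5)$.

| range of $T$ | $c$ | bound on $\int(W-c)_+$ | bound on $\eta$ | $\min\{c,\frac12\}\kappa_0$ |
|---|---|---|---|---|
| $T\le0.7$ | $0.6$ | $0.8(1-\pi/4)$ | $0.0274$ | $0.028$ |
| $0.7\le T\le1.4$ | $0.5$ | $1-\pi/4$ | $0.0268$ | $0.028$ |
| $T\ge1.4$ | $0.4$ | $1-\pi/5$ | $0.0223$ | $0.0224$ |

Thus $\partial_vM_\lambda<0$ wherever $v>0$ and $M_\lambda\ge\kappa_0$. In the coordinates $(u,v)$, this implies

$$M_\lambda(u,v)\le\max\{M_\lambda(u,0),\kappa_0\}.$$

By Step 1, it suffices to prove the lemma for $v=0$. From now on we use (11) and write $J=J_\rho$. By the definition of $\kappa$, we have $J(q_0)\le\kappa$.

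**Step 4: $M_{\theta/(1+\rho)}\le\kappa$ for $q\le q_0$.** With $y=q/q_0$, we must show that

$$\kappa-J(q)\ge\theta q_0^2\,y(1-y).\tag{14}$$

By (3), $J''$ increases on $(0,1/2]$ and $J(0)=J'(0)=0$. So $J(q)\le\kappa y^2$, and $\kappa-J(q)\ge2\kappa_0\,y(1-y)$. This proves (14) for $q_0\le1/3$.

For larger $q_0$ we need a better exponent. By (3),

$$\frac{d\log J''}{d\log q}=(b^2-1)\frac{u\,\Phi(-u)}{\Phi'(u)}=(b^2-1)\int_0^\infty e^{-z-z^2/(2u^2)}\,dz,$$

which decreases in $q$. So $J''$ is log-concave as a function of $\log q$. Integration preserves log-concavity, so the same holds for $J'$ and $J$. The tangent at $q_0$ gives

$$J(q)\le J(q_0)\,y^{\,q_0J'(q_0)/J(q_0)}\le\kappa\,y^{\,q_0J'(q_0)/\kappa}.$$

The function $x\mapsto x(1-e^{-c/x})$ is nondecreasing for $c\ge0$. Hence

$$\kappa-J(q)\ge\kappa_0(1-y^m),\qquad m:=q_0J'(q_0)/\kappa_0.$$

Let $u_0=-\Phi^{-1}(q_0)$. It is a convex function of $1-2q_0=b^{-2}$ that vanishes at $0$. So $bu_0$ decreases in $q_0$, and $J'(q_0)=2\Phi(-bu_0)$ increases. At $q_0=1/3$ we have $bu_0<0.75$ and $J'(q_0)>0.45$. At $q_0=2/5$ we have $bu_0<0.57$ and $J'(q_0)>0.56$.

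- If $1/3\le q_0\le2/5$, then $m\ge m':=q_0^2/\kappa_0$ and $m'\le3$. Therefore $(1-y^m)/m'\ge(1-y^{m'})/m'\ge(1-y^3)/3\ge y(1-y)$, which gives (14).
- If $q_0\ge2/5$, then $m\ge4$. On $[0,1]$ we have $1+y+y^2+y^3\ge3.6\,y$. So $\kappa_0(1-y^m)\ge0.2\,y(1-y)$, which gives (14).

**Step 5: $M_\theta\le\kappa$ for $q_0\le q\le1/2$.** Suppose first that $\theta=1$, so that $M_\theta=\Lambda$. We maximize $\Lambda$ over all $u\ge0$ and $0\le\rho\le q/(1-q)$. The maximum is attained, since $\Lambda\to0$ as $u\to\infty$.

At an interior critical point, $\partial_\rho\Lambda=0$ reads

$$e^{-u^2/(1-\rho)}=2\pi V(u)\sqrt{1-\rho^2}.$$

Since $Y\le1/(1-\rho)$ in (10), we then obtain from (12)

$$\partial_u\Lambda\ge V(u)\Big(2u\sqrt{1-\rho^2}\,(b-1)-\rho\psi'(u)\Big)>2uV(u)\Big(1-\sqrt{1-\rho^2}\Big)>0.$$

This is a contradiction, so the maximum lies on the boundary. For $\rho=0$ we have $\Lambda=0$. For $\rho=q/(1-q)$ we have $\Lambda=J(q_0)\le\kappa$. For $u=0$ we have $\Lambda=\rho/4-\arcsin(\rho)/(2\pi)$, whose maximum, at $\rho=\sqrt{1-4/\pi^2}$, is below $0.053$.

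Now suppose that $\rho>0.8$. Then $b>3$ and $bu_0<0.57$. By (3), $J''>5>2\theta(1+\rho)$ on $[q_0,1/2]$, so $M_\theta$ is convex in $q$ on this interval. At $q_0$ it equals $J(q_0)\le\kappa$. At $1/2$ it equals

$$\frac{\arccos\rho}{2\pi}-\frac{\theta(1-\rho)}4.$$

For fixed $\theta\le1$, this decreases in $\rho\ge0.8$. At $(\rho,\theta)=(0.8,0.95)$, $(0.84,0.9)$ and $(0.88,0.8)$, it is below $0.0550$, $0.0553$ and $0.0548$, respectively. All three values are less than $\kappa_0$, which completes the proof. ∎
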